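\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{deff}{Definition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Norm}[1]{\lVert #1\rVert}
\newcommand{\inn}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\near}{\mathrm{near}}
\newcommand{\far}{\mathrm{far}}

\title{Metric and Preference Learning Beyond Mahalanobis:\\ Optimality of Hilbert Geometry and Its Exceptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under a Mahalanobis metric, linear or kernelized, preferences with a margin can be learned from a number of comparisons that does not depend on the dimension. We ask whether a more expressive family of metrics can keep this property, and prove that in the worst case it cannot. We construct a metric on $M$ points such that every metric whose preferences are learnable from $d$ comparisons distorts it by $\Omega((\log M/d)^{1-\epsilon})$, and a norm on $\R^N$ for which the corresponding bound is $\Omega((N/d)^{1/2-\epsilon})$. Hence the exponents in the theorems of Bourgain and John, which Mahalanobis metrics attain, are optimal among all metrics with dimension-free sample complexity. No geometric assumption is made on the competing metric. For unitarily invariant norms on $n\times n$ matrices we obtain an answer for each individual norm, up to a factor $n^{\epsilon}$. With $o(\log n)$ comparisons the Frobenius norm is the best approximation. With any polylogarithmic budget, the only improvement comes from adding a multiple of the Schatten $4$-norm. In contrast, every symmetric norm on vectors is within $O(N^\epsilon)$ of a norm with dimension-free sample complexity. The proofs rest on a characterization of learnability by inequalities that are linear in the metric.
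\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}
\label{sec:intro}
Many learning systems observe only which of two items a person likes better. The ideal point model explains such answers geometrically: the person is a point in a metric space and chooses the nearer item. The metric is seldom known, so it is selected from a model class together with the ideal point \cite{xu,canal}. A good class should contain a metric close to the true one. It should also allow the preferences of a new user to be learned from few answers.

The standard class consists of the Mahalanobis metrics. Morteza \cite{morteza} extended the simultaneous task to Hilbert spaces and proved a representer theorem, which places the ideal point in the span of the samples and removes the ambient dimension from the problem. That paper closes by proposing the study of metrics beyond Mahalanobis. There is a clear reason to want them. Kernelized Mahalanobis metrics approximate a general metric on $M$ items only within a factor $O(\log M)$ \cite{bourgain,llr}, and linear ones approximate a general norm on $\R^N$ only within $\sqrt N$ \cite{john}. There is also reason for hope. Dimension-free learning is possible in every $L_p$ with $p<\infty$ \cite{ijn}, and the classical hard instances for Hilbert space have much better learnable approximations (see the example in Section \ref{sec:main}).

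In this paper we compare Mahalanobis metrics with all alternatives at once. The competitor may be a neural embedding, a curved manifold or an arbitrary table of distances. We assume only that its preferences are learnable. Our contributions are the following.
\begin{itemize}
\item We show that learnability is equivalent to a family of inequalities that are linear in the metric (Theorem \ref{thm:linear}). Learnable metrics can therefore be added and averaged.
\item We prove that kernelized Mahalanobis metrics are worst-case optimal for finite metric spaces (Theorem \ref{thm:finite}), and that linear ones are worst-case optimal for norms (Theorem \ref{thm:norm}), up to an arbitrarily small loss in the exponent. For norms we also determine the trade-off between distortion and sample complexity up to a power.
\item For every unitarily invariant matrix norm we identify the best learnable approximation, up to a factor $n^\epsilon$, at sublogarithmic and at polylogarithmic budgets (Theorem \ref{thm:matrix}).
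\item We show that symmetric norms on vectors admit nearly faithful approximations with dimension-free sample complexity (Theorem \ref{thm:sym}).
\end{itemize}
Section \ref{sec:problem} formulates the problem, and Section \ref{sec:balanced} develops the linear inequalities. Section \ref{sec:main} states the worst-case theorems, and Section \ref{sec:invariant} treats invariant norms. Section \ref{sec:related} discusses earlier work, and Section \ref{sec:con} lists what remains open. All proofs, and the published results that they use, are in the Appendix.

\section{Preference Learning Problem in Metric Spaces}
\label{sec:problem}
Let $\rho$ be a pseudometric on a set $\mathcal X$ and let $\gamma>0$. A user $u\in\mathcal X$ \emph{prefers $x$ to $y$ with margin $\gamma$} if $\rho(u,y)>(1+\gamma)\rho(u,x)$. We identify a norm with the metric it induces. The letters $c,C$ denote positive constants, which are absolute unless a dependence is indicated.

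\begin{deff}[Comparison dimension]
Pairs $(x_i^{+},x_i^{-})$, $1\le i\le m$, are \emph{$\gamma$-shattered} if for every $\sigma\in\{\pm1\}^m$ some user prefers $x_i^{\sigma_i}$ to $x_i^{-\sigma_i}$ with margin $\gamma$ for all $i$. We write $\dim_\gamma(\rho)$ for the supremum of such $m$.
\end{deff}

\paragraph{Sample Complexity and Representers}
The number $\dim_\gamma(\rho)$ is the VC dimension of a partial concept class. Consequently, at constant accuracy and confidence, the number of random comparisons with margin $\gamma$ needed to learn a user, for the worst distribution of queries, is $\Theta(\dim_\gamma(\rho))$ \cite{long,ahhm}.

The same number limits sparse representer theorems of any form. Suppose that, in every data set consistent with margin $\gamma$, some $k$ labelled comparisons and $k$ further bits determine a predictor that fits all the data. Then $m$ shattered pairs satisfy $2^m\le(4m)^k$, so $\dim_\gamma(\rho)=O(k\log 2k)$. The converse holds up to logarithmic factors in the size of the data set \cite{ahhm}.

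\paragraph{Approximating the True Metric}
We measure the quality of a learned metric $\rho$ against the true metric $\rho_0$ by the \emph{distortion}
\[
\dist(\rho,\rho_0)=\sup_{x\ne y}\frac{\rho(x,y)}{\rho_0(x,y)}\cdot\sup_{x\ne y}\frac{\rho_0(x,y)}{\rho(x,y)}.
\]
Given a budget of $d$ comparisons, the problem that we study is
\begin{equation}
\inf\{\dist(\rho,\rho_0):\ \rho\text{ is a metric on }\mathcal X,\ \dim_\gamma(\rho)\le d\}.\tag{P}\label{eq:P}
\end{equation}

\begin{rmk}
Problem \eqref{eq:P} charges nothing for finding $\rho$. Its lower bounds therefore apply to every method for the simultaneous task. They also apply when ideal points range over a feature space larger than $\mathcal X$. Our upper bounds count only the cost of learning a user once $\rho$ is fixed.
\end{rmk}

\begin{rmk}
The margin must be a small constant. If $\gamma\ge2$, the sampled item nearest to $u$ answers every comparison of margin $\gamma$ as $u$ does, by the triangle inequality. Then $2^m\le 2m$, and $\dim_\gamma(\rho)\le2$ for every metric. Compare the results on large margins in \cite{almw}.
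\end{rmk}

\section{Space of Balanced Metrics}
\label{sec:balanced}
The constraint in \eqref{eq:P} is combinatorial. In this section we replace it with a convex one.

\begin{deff}[Balanced pseudometric]
An \emph{$m$-configuration} consists of points $x_i^{\pm}$, $1\le i\le m$, and $u_\sigma$, $\sigma\in\{\pm1\}^m$, not necessarily distinct. With $i$ and $\sigma$ independent and uniform, put
\[
\near=\E\,\rho(u_\sigma,x_i^{\sigma_i}),\qquad \far=\E\,\rho(u_\sigma,x_i^{-\sigma_i}).
\]
We call $\rho$ \emph{$(m,\delta)$-balanced} if $\far\le(1+\delta)\,\near$ for every $m$-configuration.
\end{deff}

\begin{rmk}
\label{rmk:cone}
Exchanging $x_i^+$ and $x_i^-$ shows that a balanced pseudometric also satisfies $\near\le(1+\delta)\far$. For fixed $(m,\delta)$, the property is preserved by pullbacks, nonnegative combinations, averages and pointwise limits.
\end{rmk}

\begin{thm}[Linear Characterization of Learnability]
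\label{thm:linear}
Let $0<\delta\le1$ and $d\ge1$.
\begin{itemize}
\item[(i)] If $\rho$ is $(m,\delta)$-balanced, then $\dim_\delta(\rho)<m$.
\item[(ii)] If $\dim_{c\delta^3}(\rho)\le d$, then $\rho$ is $(m,\delta)$-balanced for every $m\ge C\delta^{-8}d$.
\end{itemize}
\end{thm}
\begin{proof}
See Appendix \ref{app:linear}.
\end{proof}

The next proposition supplies the building blocks for our upper bounds. For a matrix, $\Norm{X}_p$ denotes the Schatten norm, that is, the $\ell_p$ norm of the singular values.

\begin{prop}
\label{prop:examples}
The following are $(m,\delta)$-balanced:
\begin{itemize}
\item[(i)] every inner product space, for $m\ge C\delta^{-12}$;
\item[(ii)] $\ell_q$ with $q$ an even integer, for $m\ge C(q,\delta)$;
\item[(iii)] the Schatten $4$-norm on $\R^{n\times n}$, for $m\ge C(\delta)\log 2n$.
\end{itemize}
\end{prop}
\begin{proof}
See Appendix \ref{app:examples}.
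\end{proof}

\begin{rmk}
Part (i) covers every metric $\Norm{\phi(x)-\phi(y)}_A$ of \cite{morteza}, whatever the feature map $\phi$ and the operator $A$. Dimension-free margin bounds are classical in case (i) and are proved for balls in \cite{ijn} in case (ii). Part (iii) is the new case.
\end{rmk}

\section{Optimality Theorems for Mahalanobis Metrics}
\label{sec:main}

\paragraph{Kernelized Metrics on a Finite Set}
By Bourgain's theorem \cite{bourgain}, every metric on $M$ points is within distortion $O(\log M)$ of a Hilbertian one. So the value of \eqref{eq:P} is $O(\log M)$ already for a constant budget. At the other extreme, every metric on $M$ points has $\dim_\gamma\le\log_2M$. The next theorem shows that both of these bounds are essentially the best possible.

\begin{thm}[Optimality of Kernelized Mahalanobis Metrics]
\label{thm:finite}
For all $0<\epsilon<1/2$, $d\ge1$ and $M\ge2$ there is a metric $\rho_0$ on $M$ points such that every metric $\rho$ with $\dim_{c\epsilon^3}(\rho)\le d$ satisfies
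\[
\dist(\rho,\rho_0)\ge c\,\epsilon^{9}\Big(\frac{\log M}{d}\Big)^{1-\epsilon}.
\]
\end{thm}
\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

\paragraph{Linear Metrics on $\R^N$}
By John's theorem \cite{john}, every norm on $\R^N$ is within distortion $\sqrt N$ of a Mahalanobis norm.

\begin{thm}[Optimality of Linear Mahalanobis Metrics]
\label{thm:norm}
Let $0<\epsilon<1/2$ and $1\le d\le N$.
\begin{itemize}
\item[(i)] There is a norm $\Norm{\cdot}$ on $\R^N$ such that every metric $\rho$ with $\dim_{c\epsilon^3}(\rho)\le d$ satisfies
\[
\dist(\rho,\Norm{\cdot})\ge c\,\epsilon^{9}(N/d)^{1/2-\epsilon}.
\]
\item[(ii)] Every norm on $\R^N$ is within distortion $(N/d)^{1+\epsilon}$ of a norm $\nu$ such that $\dim_\gamma(\nu)\le C(\epsilon,\gamma)\,d$ for every $\gamma>0$.
\end{itemize}
\end{thm}
\begin{proof}
See Appendices \ref{app:lower} and \ref{app:upper}.
\end{proof}

\begin{rmk}
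Thus a model class that improves on $\sqrt N$ by a power of $N$ needs a power of $N$ comparisons per user. A class with constant distortion needs $\Omega(N)$. For a class with a polynomial margin bound, $\dim_\gamma\le C\gamma^{-a}$ with $a\ge1$, we may take $\epsilon=1/\log\log M$ and $\epsilon=1/\log N$ in the two theorems. Its worst-case distortions are then at least
\[
\frac{\log M}{(\log\log M)^{O(a)}}\qquad\text{and}\qquad\frac{\sqrt N}{(\log N)^{O(a)}}.
\]
\end{rmk}

\paragraph{An Illustrative Example}
The usual extremal spaces cannot prove these theorems. The space $\ell_1^N$ is extremal for John's theorem, but its metric is a sum of one-dimensional ones. By Remark \ref{rmk:cone} its comparison dimension is bounded independently of $N$. The same bound holds for trees, which embed in $\ell_1$.

Bounded-degree expanders are extremal for Bourgain's theorem \cite{llr}. Take one whose girth $g$ and diameter are both $\Theta(\log M)$ \cite{lps}, and truncate its metric at $r=g/20$. This costs only constant distortion. If two or more pairs are shattered in the truncated metric, each user is within $r$ of the items it prefers. All items and users then lie in a ball of radius $4r$, which is isometric to a tree, and the pairs are shattered in that tree. So the truncated metric has bounded comparison dimension.

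Our hard instances are built differently. We take the $T$-th tensor power of a free $m$-configuration. A balanced metric can separate its near and far vectors by a factor of at most $(1+\delta)^T$, whereas another metric separates them by $2^T$. There are only $2^{O(mT)}$ such vectors, so a random linear map carries the construction into a small space.

\section{Learnable Approximations of Invariant Norms}
\label{sec:invariant}
We next turn from the worst case to standard families of norms. A norm on $\R^N$ is \emph{symmetric} if it is invariant under permutations and sign changes of the coordinates. For these norms, leaving the Mahalanobis class pays off.

\begin{thm}[Symmetric Norms]
\label{thm:sym}
For every $\epsilon>0$, each symmetric norm on $\R^N$ is within distortion $C(\epsilon)N^\epsilon$ of a norm $\nu$ such that $\dim_\gamma(\nu)\le C(\epsilon,\gamma)$ for every $\gamma>0$.
\end{thm}
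\begin{proof}
See Appendix \ref{app:sym}.
\end{proof}

A norm on $\R^{n\times n}$ is \emph{unitarily invariant} if it depends only on the singular values. Examples are the nuclear, spectral, Schatten and Ky Fan norms. Although each is a symmetric norm of the singular values, the answer is very different.

\begin{thm}[Unitarily Invariant Norms]
\label{thm:matrix}
For every $\epsilon>0$ there are $\gamma,c_\epsilon>0$ such that the following holds for all large $n$, every unitarily invariant norm $\Norm{\cdot}$ on $\R^{n\times n}$, and every metric $\rho$ on $\R^{n\times n}$.
\begin{itemize}
\item[(i)] If $\dim_\gamma(\rho)\le c_\epsilon\log n$, then
\[
\dist(\rho,\Norm{\cdot})\ge n^{-\epsilon}\dist(\Norm{\cdot}_2,\Norm{\cdot}).
\]
\item[(ii)] If $\dim_\gamma(\rho)\le\exp\big(c_\epsilon(\log\log n)^2/\log\log\log n\big)$, then
\[
\dist(\rho,\Norm{\cdot})\ge n^{-\epsilon}\inf_{\lambda\ge0}\dist(\Norm{\cdot}_2+\lambda\Norm{\cdot}_4,\Norm{\cdot}).
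\]
\end{itemize}
Conversely, for every $\gamma>0$ and $\lambda\ge0$, the norm $\Norm{\cdot}_2$ has $\dim_\gamma\le C(\gamma)$, and the norm $\Norm{\cdot}_2+\lambda\Norm{\cdot}_4$ has $\dim_\gamma\le C(\gamma)\log 2n$.
\end{thm}
\begin{proof}
See Appendix \ref{app:matrix}.
\end{proof}

\begin{rmk}
The budget in (ii) exceeds every power of $\log n$. For the Schatten $p$-norm, comparing the norms on projections of each rank (see \eqref{eq:flat}) gives the optimal distortion as $n$ raised to the following exponent.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|c|}
\hline
Budget & $1\le p\le2$ & $2\le p\le4$ & $4\le p\le\infty$\\
\hline
large constant to $o(\log n)$ & $\frac1p-\frac12$ & $\frac12-\frac1p$ & $\frac12-\frac1p$\\
\hline
$\omega(\log n)$ to $(\log n)^{O(1)}$ & $\frac1p-\frac12$ & $(\frac12-\frac1p)(\frac4p-1)$ & $\frac14-\frac1p$\\
\hline
\end{tabular}
\end{center}
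In particular, $p=2$ and $p=4$ are the only Schatten norms that are learnable from polylogarithmically many comparisons at every margin. This remains true after any change of metric with distortion $n^{o(1)}$.
\end{rmk}

\section{Related Works}
\label{sec:related}

\paragraph{Ideal Point Models and Representer Theorems}
Learning a Mahalanobis metric together with ideal points was studied in \cite{xu,canal,wang}. The representer theorem for this task is due to \cite{morteza}, and generalization bounds for kernelized triplet learning appear in \cite{tatli}. These works analyze the Mahalanobis class and do not compare it with other classes.

\paragraph{Learning Distance Functions}
Ivanov, Jung and Nasz\'odi \cite{ijn} prove dimension-free VC bounds for balls with a margin in $L_p$. Ashlagi, Livni, Moran and Waknine \cite{almw} study margins in general metric and Banach spaces. Poitevin \cite{poitevin} connects the fat-shattering dimension of a norm with its model theory. These papers concern a given space, whereas \eqref{eq:P} ranges over all metrics near it. The idea that finiteness of the fat-shattering dimension survives averaging, because mean width does, is due to Ben Yaacov \cite{benyaacov}. Theorem \ref{thm:linear} is a scale-free version for metrics, with linear dependence on the dimension.

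\paragraph{Embeddings and Sketches}
Logarithmic lower bounds on distortion are known for targets with geometric structure, such as $L_p$ \cite{llr,matousek} and uniformly convex spaces \cite{lafforgue,mn}. Our use of a quotient of the Hamming cube follows Khot and Naor \cite{kn}. Averaging a metric over translations goes back to work on uniform embeddings \cite{raynaud,amm}. The closest result in spirit is that of Andoni, Krauthgamer and Razenshteyn \cite{akr}, who show that norms with constant-size sketches embed in $\ell_p$ for $p<1$. Learnability does not force such embeddings, as $\ell_4$ shows. Linear obstructions to embedding Schatten classes in lattices are due to Pisier \cite{pisier78}. Theorem \ref{thm:sym} uses the familiar reduction of symmetric norms to top-$k$ norms; see \cite{annrw}.

\paragraph{Locally Decodable Codes}
Li and Woodruff \cite{lw} encode parities in singular values to prove streaming lower bounds for Schatten norms. Bri\"et, Naor and Regev \cite{bnr} use locally decodable codes to disprove finite cotype for tensor products. Our proof of Theorem \ref{thm:matrix} draws on both ideas and uses Efremenko's code \cite{efremenko}.

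\section{Conclusion}
\label{sec:con}
Among all metrics whose preferences can be learned without dependence on the dimension, Mahalanobis metrics have the optimal worst-case exponent of distortion. They are also optimal for each unitarily invariant norm, while symmetric vector norms admit much better models. We have not determined the exact trade-off at intermediate budgets. For norms, the exponent of $N/d$ lies between $1/2$ and $1$. For finite metric spaces, we do not know whether distortion $(\log M/d)^{1+o(1)}$ is always achievable.

\appendix
\section{Proofs of Main Results}
Facts (B1)--(B6) are stated in Appendix \ref{app:back}. Throughout, $\sigma$ is a uniformly random sign vector.

\subsection{Proof of Theorem \ref{thm:linear}}
\label{app:linear}
If $m$ pairs are $\delta$-shattered, they form with their users a configuration in which $\far>(1+\delta)\near$. This proves (i). For (ii) we first reduce to bounded sets.

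\begin{lem}
\label{lem:trunc}
Let $L=21/\delta$, and consider an $m$-configuration with $\near+\far=2$. There is a point $o$ with the following property. For $s=\pm$, put $I_s=\{i:\rho(o,x_i^s)\le L^2\}$ and
\[
R_s=\E\sup_{u:\,\rho(o,u)\le L}\frac1m\sum_{i\in I_s}\sigma_i\,\rho(u,x_i^s).
\]
If $R_+,R_-\le2/L$, then $\far\le(1+\delta)\near$.
\end{lem}
\begin{proof}
Let $x$ be uniform among the $2m$ items and independent of $\sigma$. Then $\E\rho(u_\sigma,x)=1$. Choose a user $o$ with $\E\rho(o,x)\le1$. The triangle inequality gives $\E\rho(u_\sigma,o)\le2$. Put $\Delta_i(u)=\rho(u,x_i^-)-\rho(u,x_i^+)$. Then
\[
\far-\near=\E\frac1m\sum_i\sigma_i\Delta_i(u_\sigma),\qquad
\frac1m\sum_i|\Delta_i(u)|\le\frac1m\sum_i\rho(x_i^+,x_i^-)\le2
\]
for every $u$. Replace by $o$ each $u_\sigma$ that is farther than $L$ from $o$. This happens with probability at most $2/L$, so the expectation changes by at most $8/L$.

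Since $\E\sigma_i=0$, we may next replace $\rho(u,x)$ by $g_u(x)=\rho(u,x)-\rho(o,x)$, which lies in $[-L,L]$. At most $2m/L^2$ items are farther than $L^2$ from $o$. Dropping their terms costs at most $2/L$. Hence
\[
\far-\near\le10/L+R_++R_-\le14/L=2\delta/3.
\]
It follows that $\near\ge1-\delta/3\ge2/3$, and so $\far-\near\le\delta\,\near$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:linear}(ii)]
The case $\near+\far=0$ is trivial, so rescale $\rho$ to make $\near+\far=2$. Fix $s$, and consider the functions $i\mapsto g_u(x_i^s)/L$ on $I_s$, for $\rho(o,u)\le L$, extended by zero to $\{1,\dots,m\}$. They are bounded by $1$. Let $c_0$ be the constant of (B1), put $\tau=c_0/L^2$, and suppose that $k$ indices are $\tau$-fat-shattered.

We then have items $z_1,\dots,z_k$ and levels $h_1\le\dots\le h_k$ for which users realize every pattern of the alternatives
\[
\rho(u,z_j)\le h_j\qquad\text{or}\qquad\rho(u,z_j)\ge h_j+\tau L.
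\]
All these distances, and hence all the levels, lie in $[0,2L^2]$. Among the pairs $(z_1,z_2),(z_3,z_4),\dots$, at most $4L/\tau$ have levels differing by more than $\tau L/2$. In each remaining pair we can prescribe either item to be low and the other to be high. The two distances then differ by at least $\tau L/2$. So the remaining pairs are $\gamma$-shattered for every $\gamma<\tau/(4L)$, which includes $\gamma=c\delta^3$.

Therefore $k\le2(d+4L/\tau)+1\le CdL^3$. By (B1), the class has an $L^{-2}$-net of logarithmic size at most $CdL^3\log L$. By (B2),
\[
R_s\le L\Big(L^{-2}+C\sqrt{dL^3\log L/m}\Big),
\]
which is at most $2/L$ when $m\ge CL^8d$. Lemma \ref{lem:trunc} completes the proof.
\end{proof}

For a normed space, define
\[
\mathcal R_m=\sup_{\Norm{x_i}\le1}\E\sup_{\Norm{u}\le1}\frac1m\sum_{i=1}^m\sigma_i\Norm{u-x_i}.
\]
Omitting indices does not increase a Rademacher average, by Jensen's inequality. After translating $o$ to the origin we thus have $R_s\le L^2\mathcal R_m$, and Lemma \ref{lem:trunc} gives
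\begin{equation}
\mathcal R_m\le2(\delta/21)^3\quad\Longrightarrow\quad\text{the norm is $(m,\delta)$-balanced.}\label{eq:rad}
\end{equation}

\subsection{Proof of Proposition \ref{prop:examples}}
\label{app:examples}
Define $\mathcal R_m^{(q)}$ as $\mathcal R_m$, with $\Norm{u-x_i}^q$ in place of $\Norm{u-x_i}$. Applying the contraction principle to $t\mapsto\max(t,\eta^q)^{1/q}$ gives
\begin{equation}
\mathcal R_m\le\eta+\eta^{1-q}\,\mathcal R_m^{(q)}\qquad(\eta>0).\label{eq:power}
\end{equation}

(i) Expanding the square gives $\mathcal R_m^{(2)}\le3/\sqrt m$. So $\mathcal R_m\le4m^{-1/4}$, and \eqref{eq:rad} applies.

(ii) Expand $\Norm{u-x}_q^q$ into the terms $\inn{u^k,x^{q-k}}$, with powers taken coordinatewise. For $0<k<q$, these pair the unit balls of the dual spaces $\ell_{q/k}$ and $\ell_{q/(q-k)}$. The terms $k=0$ and $k=q$ contribute at most $m^{-1/2}$. By (B3), $\mathcal R_m^{(q)}\le C(q)m^{-1/q}$. Now use \eqref{eq:power} and \eqref{eq:rad}.

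(iii) Replacing $X$ by $\left(\begin{smallmatrix}0&X\\X^\top&0\end{smallmatrix}\right)$, we may work with symmetric matrices. Then $\Norm{U-X}_4^4$ is a linear combination of the terms $\tr(U^kX^{4-k})$ and of $\tr((UX)^2)$. The former contribute $O(m^{-1/4})$, as in (ii). To treat the last term, fix $X_1,\dots,X_m$ in the unit ball and put
\[
W=\Big(\frac1m\sum_iX_i^2+n^{-1/2}I\Big)^{1/2},\qquad\text{so that }\Norm{W}_4^2\le2.
\]

We claim that for $\lambda>0$, every $X$ with $\Norm{X}_4\le1$ can be written as
\begin{equation}
X=WY+E,\qquad\Norm{Y}_\infty\le2\lambda,\qquad\Norm{WE}_2\le2/\lambda.\label{eq:split}
\end{equation}
Let $X^{(k)}$ be the part of the singular value decomposition of $X$ with singular values in $(2^{k-1},2^k]$. Let $\Pi_j$ be the spectral projection of $\lambda W$ for $[2^j,2^{j+1})$. Set
\[
E=\sum_{j<k}\Pi_jX^{(k)},\qquad Y=\sum_{l\ge0}\sum_kW^{-1}\Pi_{k+l}X^{(k)}.
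\]
The $X^{(k)}$ have orthogonal row spaces, so $\Norm{WE}_2^2\le\lambda^{-2}\sum_k4^k\Norm{X^{(k)}}_2^2\le4/\lambda^2$. For fixed $l$, the summands of $Y$ have orthogonal ranges and orthogonal row spaces, and each has operator norm at most $\lambda2^{-l}$. This proves \eqref{eq:split}.

Let $\lambda\ge1$. Write $X_i=WY_i+E_i$ by \eqref{eq:split} with parameter $\lambda^2$. For $U$ in the unit ball, write $U=Y^\top W+E^\top$ by \eqref{eq:split} with parameter $\lambda$. The matrix $V=Y^\top W^2=UW-E^\top W$ has $\Norm{V}_2\le4$, and
\[
UX_i-VY_i=E^\top X_i+Y^\top WE_i.
\]
Here $\frac1m\sum_i\Norm{E^\top X_i}_2^2\le\Norm{E^\top W}_2^2\le4/\lambda^2$ and $\Norm{Y^\top WE_i}_2\le4/\lambda$. Since $\Norm{UX_i}_2\le1$, it follows that
\[
\frac1m\sum_i\big|\tr((UX_i)^2)-\tr((VY_i)^2)\big|\le C/\lambda.
\]
The maps $V\mapsto\tr((VY_i)^2)$ are quadratic forms of norm at most $4\lambda^4$ on a Euclidean space of dimension $n^2$. They do not depend on $U$ or $\sigma$. By (B3),
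\[
\mathcal R_m^{(4)}\le Cm^{-1/4}+C/\lambda+C\lambda^4\sqrt{\log(2n)/m}.
\]
Choose $\lambda$ large in terms of $\delta$, and then $m\ge C(\delta)\log2n$. The result follows from \eqref{eq:power} and \eqref{eq:rad}.\qed

\subsection{Proofs of Theorem \ref{thm: finite} and Theorem \ref{thm:norm}(i)}
\label{app:lower}

\begin{lem}
\label{lem:sym}
Let $\Norm{\cdot}$ be a norm on a finite-dimensional space. Let $\rho$ be an $(m,\delta)$-balanced metric with $\Norm{x-y}\le\rho(x,y)\le D\Norm{x-y}$. Then there is an $(m,\delta)$-balanced norm $\nu$ with $\Norm{\cdot}\le\nu\le D\Norm{\cdot}$ that is invariant under all linear isometries of $\Norm{\cdot}$.
\end{lem}
\begin{proof}
Every abelian group has an invariant mean on its bounded functions. Apply one to $z\mapsto\rho(x+z,y+z)$. The result is a translation-invariant metric $\bar\rho$ with the same bounds. It is balanced, because a mean preserves finite linear inequalities.

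By subadditivity, $\lim_{k\to\infty}\bar\rho(kx,0)/k$ exists. This limit is even, subadditive and homogeneous for positive integers, and it obeys the same bounds. It is therefore continuous, and is a norm. Average it over the compact group of linear isometries. The last two steps preserve balance by Remark \ref{rmk:cone}.
\end{proof}

\paragraph{The tensor construction}
Let $\F$ be $\F_2$ or $\R$. Let $V$ be the $\F$-vector space with a basis consisting of symbols $x_i^\pm$, $1\le i\le m$, and $u_\sigma$, $\sigma\in\{\pm1\}^m$. Call the vectors $u_\sigma-x_i^{\sigma_i}$ \emph{near} and the vectors $u_\sigma-x_i^{-\sigma_i}$ \emph{far}.

For $T\ge1$, let $\mathcal A\subset V^{\otimes T}$ be the set of tensor products of $T$ near vectors. Let $\mathcal B$ be the set of tensor products of $T$ far vectors. Each set has $P=(m2^m)^T$ elements, and $P+1\le4^{mT}$. Put $K=2^T$.

A near vector and a far vector share at most one basis symbol. Consequently, in the product basis,
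\begin{equation}
|\mathrm{supp}\,a|=|\mathrm{supp}\,b|=K,\qquad|\mathrm{supp}\,a\cap\mathrm{supp}\,b|\le1\qquad(a\in\mathcal A,\ b\in\mathcal B).\label{eq:supp}
\end{equation}
All nonzero coordinates are $\pm1$.

\begin{lem}
\label{lem:hybrid}
Let $\Phi$ be a linear map from $V^{\otimes T}$ to a vector space with a translation-invariant $(m,\delta)$-balanced metric $\bar\rho$. For uniform $a\in\mathcal A$ and $b\in\mathcal B$,
\[
\E\,\bar\rho(\Phi b,0)\le K^{2\delta}\,\E\,\bar\rho(\Phi a,0).
\]
\end{lem}
\begin{proof}
Let $H_t=\E\bar\rho(\Phi(v_1\otimes\dots\otimes v_T),0)$, where the factors are independent, the first $t$ are uniform far vectors, and the others are uniform near vectors. Fix all factors except the $t$-th. Substituting the basis symbols of $V$ in that position and applying $\Phi$ gives an $m$-configuration. Apply the balance inequality to it and average over the fixed factors. This gives $H_t\le(1+\delta)H_{t-1}$. Finally, $(1+\delta)^T\le K^{2\delta}$.
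\end{proof}

In the next two proofs, $\delta=\epsilon/3$ and $m=\lceil C\delta^{-8}d\rceil$. By Theorem \ref{thm:linear}, every competing metric $\rho$ is $(m,\delta)$-balanced.

\begin{proof}[Proof of Theorem \ref{thm:finite}]
Put $n=\lfloor\log_2M\rfloor$ and $Q=\delta n/(3m)$, so that $Q\ge c\epsilon^9\log M/d$. It suffices to prove the bound $Q^{1-\epsilon}/4$, and we may assume $Q\ge4$. Let $T\ge1$ be the largest integer with $K^{1+\delta}\le Q$. Then $K\ge\frac12Q^{1/(1+\delta)}$. Since $\delta T\le K^\delta$, we also have $3mTK\le n$.

Work over $\F_2$. Consider the elements of $\mathcal A$ together with all sums
\[
b+a_1+\dots+a_r,\qquad b\in\mathcal B,\quad a_j\in\mathcal A,\quad0\le r<K.
\]
These vectors are nonzero by \eqref{eq:supp}. Their number is at most $(P+1)^K\le2^{2mTK}<2^n$. A uniformly random linear map $V^{\otimes T}\to\F_2^n$ annihilates a given nonzero vector with probability $2^{-n}$. So some map $\Phi$ annihilates none of them.

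Let $\rho_0$ be the distance in the Cayley graph of $\F_2^n$ with generators $\Phi\mathcal A$, truncated at $K$. Points in different components are at distance $K$. Add further points, at distance $K$ from all others, until there are $M$. By the choice of $\Phi$,
\[
\rho_0(z,z+\Phi a)=1,\qquad\rho_0(z,z+\Phi b)=K\qquad(z\in\F_2^n,\ a\in\mathcal A,\ b\in\mathcal B).
\]
Average a competing metric $\rho$ over the translations of $\F_2^n$ and apply Lemma \ref{lem:hybrid}. It shows that some $z,a,b$ satisfy
\[
\rho(z,z+\Phi b)\le K^{2\delta}\rho(z,z+\Phi a).
\]
Hence $\dist(\rho,\rho_0)\ge K^{1-2\delta}\ge\frac12Q^{1-3\delta}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:norm}(i)]
Put $Q=\delta N/(C_1m)$ for a large absolute constant $C_1$. It suffices to prove the bound $Q^{1/2-\epsilon}/8$, and we may assume $Q\ge8$. Let $T\ge1$ be the largest integer with $K^{2+\delta}\le Q$. Then $K\ge\frac12Q^{1/(2+\delta)}$ and $C_1mTK^2\le N$.

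Work over $\R$, with the product basis orthonormal. By \eqref{eq:supp}, the vectors $a/\sqrt K$ and $b/\sqrt K$ have unit length, and their inner product is at most $1/K$ in absolute value. Apply (B4) to these $2P$ vectors with error $1/K$. After absorbing the factor $K^{-1/2}$, we obtain a linear map $\Phi:V^{\otimes T}\to\R^N$ with
\[
|\inn{\Phi a,\Phi b}|\le2/K,\qquad|\Phi a|\le2,\qquad|\Phi b|^2\ge1/2,
\]
where $|\cdot|$ is the Euclidean norm. Define
\[
\Norm{x}=\max\Big\{\frac{|x|}{K},\ \max_{b\in\mathcal B}|\inn{x,\Phi b}|\Big\}.
\]
Then $\Norm{\Phi a}\le2/K$ and $\Norm{\Phi b}\ge1/2$. Suppose that a competing metric has finite distortion $D$. Lemmas \ref{lem:sym} and \ref{lem:hybrid} give $\frac12\le K^{2\delta}\cdot2D/K$. Hence $D\ge K^{1-2\delta}/4\ge Q^{1/2-\epsilon}/8$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:norm}(ii)}
\label{app:upper}
Let $\alpha=(1+\epsilon)/2$ and $t=(N/d)^\alpha$. Let $|\cdot|$ be the Euclidean norm supplied by (B5) for $\Norm{\cdot}$, and let $\Norm{\cdot}_*$ be the dual of $\Norm{\cdot}$. Define the norm
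\[
\nu(x)=\min_z\big\{t^2\Norm{z}+\Norm{x-z}+t|x-z|\big\}.
\]
Then $\Norm{x}\le\nu(x)\le t^2\Norm{x}$, which is the stated distortion. We bound $\mathcal R_m$ for $\nu$.

Fix $0<\eta<1$. If $\eta t<1$, then $N\le C(\epsilon,\eta)d$. An $\eta$-net of the unit ball of $\nu$, of size at most $(3/\eta)^N$, then gives $\mathcal R_m\le\eta+C(\epsilon,\eta)\sqrt{d/m}$. So assume $\eta t\ge1$.

Write each point of the unit ball of $\nu$ as $u=z_u+h_u$, with $t^2\Norm{z_u}\le1$ and $t|h_u|\le1$. By (B5) at scale $\eta t$, this ball can be divided into at most $\exp(C(\epsilon,\eta)d)$ classes such that any $u,v$ in one class satisfy
\[
t|z_u-z_v|\le2\eta,\quad\Norm{h_u-h_v}\le2\eta,\quad\Norm{h_u-h_v}_*\le2\eta,\quad t^2\big||h_u|^2-|h_v|^2\big|\le\eta.
\]
Automatically, $\Norm{z_u-z_v}\le2/t^2\le2\eta$.

Fix a class and a representative $v$. Let $u$ be in the class, and let $\nu(x)\le1$. In the minimum defining $\nu(x-u)$, we may restrict to $t^2\Norm{z}\le2$. For such $z$, put $y=x-v-z$ and $\zeta=z_x-z_v-z$. Then $t^2\Norm{\zeta}\le4$, and
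\[
\Norm{x-u-z}=\Norm{y}+O(\eta),\qquad t|x-u-z|=t|\zeta+h_x-h_u|+O(\eta).
\]
Since $y=\zeta+h_x-h_v$ and $t^2|\inn{\zeta,h_u-h_v}|\le8\eta$, we also have
\[
t^2|\zeta+h_x-h_u|^2=t^2|y|^2-2\inn{th_x,t(h_u-h_v)}+O(\eta).
\]
Therefore $\nu(x-u)=\Psi_x(\inn{th_x,t(h_u-h_v)})+O(\sqrt\eta)$, where
\[
\Psi_x(s)=\min_{t^2\Norm{z}\le2}\Big\{t^2\Norm{z}+\Norm{y}+\sqrt{\max(t^2|y|^2-2s,\ \eta)}\Big\}.
\]
The function $\Psi_x$ is $\eta^{-1/2}$-Lipschitz and does not depend on $u$. Its argument is an inner product of vectors of Euclidean length at most $1$ and $2$. By contraction, the Rademacher average over one class is $O(\sqrt\eta+(\eta m)^{-1/2})$. Taking the union of the classes, (B2) gives
\[
\mathcal R_m\le C\sqrt\eta+C(\epsilon,\eta)\sqrt{d/m}.
\]
For $\gamma\le1$, choose $\eta$ small in terms of $\gamma$, and then $m=\lceil C(\epsilon,\gamma)d\rceil$. The result follows from \eqref{eq:rad} and Theorem \ref{thm:linear}(i). Larger margins only decrease the dimension.\qed

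\subsection{Proof of Theorem \ref{thm:sym}}
\label{app:sym}
Let $x_1^*\ge\dots\ge x_N^*$ be the sorted absolute values of the coordinates of $x$. Let $\psi(k)$ be the norm of a sum of $k$ distinct basis vectors. Monotonicity of symmetric norms, and a decomposition into the blocks $[k,2k)$, give
\begin{equation}
\max_k\psi(k)x_k^*\le\Norm{x}\le\sum_{k=2^j\le N}\psi(k)x_k^*.\label{eq:flat}
\end{equation}
Let $S_k$ contain each coordinate independently with probability $1/k$. Fix an even integer $q\ge2/\epsilon$, and put
\[
\nu(x)=\sum_{k=2^j\le N}\psi(k)\,\E\Norm{x|_{S_k}}_q.
\]
The set $S_k$ meets the $k$ largest coordinates with probability at least $1/2$. So $\nu(x)\ge\Norm{x}/2$ by \eqref{eq:flat}. In the other direction,
\[
\E\Norm{x|_{S_k}}_q\le\frac1k\sum_{i\le k}x_i^*+N^{1/q}x_k^*.
\]
Averaging over permutations of the $k$ largest coordinates shows that $\psi(k)\frac1k\sum_{i\le k}x_i^*\le\Norm{x}$. Hence $\nu(x)\le2N^{1/q}(1+\log_2N)\Norm{x}$.

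Finally, $\nu$ is a nonnegative combination of pullbacks of $\ell_q$. Its dimension is bounded by Remark \ref{rmk:cone}, Proposition \ref{prop:examples}(ii) and Theorem \ref{thm:linear}(i).\qed

\subsection{Proof of Theorem \ref{thm:matrix}}
\label{app:matrix}
The converse statement follows from Proposition \ref{prop:examples}, Remark \ref{rmk:cone} and Theorem \ref{thm:linear}(i).

For (i) and (ii), we may assume that $\epsilon<1$ and that $D=\dist(\rho,\Norm{\cdot})$ is finite. Let $\delta$ be a small absolute multiple of $\epsilon$, and let $\gamma=c\delta^3$. Constants in $O(\cdot)$ are absolute, and $n$ is large in terms of $\delta$. In each part we will choose $m$ so that Theorem \ref{thm:linear}(ii) applies to $\rho$. Lemma \ref{lem:sym} then gives a unitarily invariant $(m,\delta)$-balanced norm $\nu$ within distortion $D$ of $\Norm{\cdot}$.

Smaller matrices are padded with zeros. For real $1\le r\le n$, put $\psi(r)=\nu(I_{\lceil r\rceil})$. This function is nondecreasing, and $\psi(\lambda r)\le2\lambda\psi(r)$ for $\lambda\ge1$. By \eqref{eq:flat} applied to singular values, $\psi$ determines $\nu$ up to a factor $1+\log_2n$. Distortion is submultiplicative, so it suffices to prove, for all $r$,
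\begin{align}
\psi(r)&=n^{\pm O(\delta)}\,\psi(1)\,r^{1/2}&&\text{in case (i),}\label{eq:goal1}\\
\psi(r)&=n^{\pm O(\delta)}\big(\psi(1)\,r^{1/4}+\psi(n)\,(r/n)^{1/2}\big)&&\text{in case (ii).}\label{eq:goal2}
\end{align}

\paragraph{Case (i)}
Take $m=\lceil\delta\log_2n\rceil$, which is admissible if $c_\epsilon$ is small. Index rows and columns by $z\in\{0,1\}^m$. Let $U_\sigma$ be the diagonal matrix with entries $\prod_j\sigma_j^{z_j}$.

For each $i$, pair the indices that differ only in coordinate $i$. Let $X_i^s$ have the block $\left(\begin{smallmatrix}0&1\\s&0\end{smallmatrix}\right)$ on every such pair. Each block of $U_\sigma-X_i^s$ has entries $\pm1$ and determinant $\sigma_i-s$. Its singular values are $(2,0)$ if $s=\sigma_i$, and $(\sqrt2,\sqrt2)$ otherwise.

Tensor this configuration with an identity matrix. Balance shows that $2\psi(r)$ and $\sqrt2\,\psi(2r)$ agree within a factor $1+\delta$, whenever $r$ is a power of two with $2^m\le2r\le n$. Over these values, $\psi(r)/\sqrt r$ therefore varies by at most $(1+\delta)^{\log_2n}=n^{O(\delta)}$. Since $2^m=n^{O(\delta)}$, this proves \eqref{eq:goal1}.

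\paragraph{Case (ii), the code}
Apply (B6) with $h=\lfloor\delta\log_{511}n\rfloor$, and let $m$ be the number of vectors it supplies. This $m$ is admissible if $c_\epsilon$ is small. Write $\sigma_j=(-1)^{\xi_j}$ with $\xi_j\in\F_2$, and put $f_\sigma(z)=\sum_j\xi_j\omega^{\inn{w_j,z}}$. By (B6),
\[
\sum_{e=1}^3a_ef_\sigma(z+b_ew_i)=\xi_i\,\omega^{\inn{w_i,z}}.
\]
Index rows and columns by $(z,\lambda,e)\in\mathbb Z_{511}^h\times\F_{512}\times\{1,2,3\}$. Let $U_\sigma$ be diagonal with entries $(-1)^{\Tr(\lambda a_ef_\sigma(z))}$, where $\Tr:\F_{512}\to\F_2$ is the field trace.

For each $i$, the sets $\{(z+b_ew_i,\lambda,e):e=1,2,3\}$ partition the indices into
\[
\ell=512\cdot511^h=n^{O(\delta)}
\]
triples. The product of the entries of $U_\sigma$ over such a triple is $\sigma_i$ if $\Tr(\lambda\omega^{\inn{w_i,z}})=1$, and it is $1$ otherwise. Call the triples of the first kind \emph{active}. Exactly half of the triples are active.

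\paragraph{Case (ii), an exchange of singular values}
Let $C_s$ be the permutation matrix of a $3$-cycle, with one nonzero entry multiplied by $s=\pm1$. Let $U$ be a $3\times3$ diagonal sign matrix. Then $U^{-1}C_s$ is orthogonal, and its eigenvalues are the cube roots of $s\det U$. So $U-C_s$ has the same singular values as
\[
F=\mathrm{diag}(\sqrt3,\sqrt3,0)\ \text{ if }s=\det U,\qquad G=\mathrm{diag}(2,1,1)\ \text{ otherwise.}
\]
Fix a sign $\tau$. Let $X_i^s$ have the block $C_s$ on the active triples and $C_\tau$ on the others.

For $\tau=1$, the near differences $U_\sigma-X_i^{\sigma_i}$ consist of $\ell$ blocks of type $F$, and the far differences have $\ell/2$ blocks of each type. For $\tau=-1$, the near differences have $\ell/2$ blocks of each type, and the far differences consist of $\ell$ blocks of type $G$. Tensor both configurations with any square matrix $Z$ of size at most $n/(3\ell)$. Balance shows that $\nu(I_\ell\otimes F\otimes Z)$ and $\nu(I_\ell\otimes G\otimes Z)$ agree within a factor $(1+\delta)^2$.

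Let $T=\lceil\delta\log_2n\rceil$, and let $j$ be a positive multiple of $\ell$ with $j3^T\le n$. Exchanging one factor at a time, we find that $\nu(I_j\otimes F^{\otimes T})$ and $\nu(I_j\otimes G^{\otimes T})$ agree within a factor $(1+\delta)^{2T}$. The first equals $3^{T/2}\psi(j2^T)$. The second lies between the maximum and the sum of the numbers $2^k\psi\big(j\binom Tk2^{T-k}\big)$, $0\le k\le T$. Put
\[
v_k=2^k3^{-T/2},\qquad\mu_k=\binom Tk2^{-k},\qquad J=\big[\ell2^T,\ (2/3)^Tn\big].
\]
Rounding $r$ down to a multiple of $\ell2^T$, we obtain
\begin{equation}
A^{-1}\psi(r)\le\max_kv_k\,\psi(\mu_kr)\le A\,\psi(r)\qquad(r\in J),\label{eq:rec}
\end{equation}
where $A=16(T+1)(1+\delta)^{2T}=n^{O(\delta^2)}$. All the arguments $\mu_kr$ lie in $[1,n]$. The endpoints of $J$ are $n^{O(\delta)}$ and $n^{1-O(\delta)}$, so it is enough to prove \eqref{eq:goal2} for $r\in J$.

\paragraph{Case (ii), solving the recursion}
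The binomial theorem gives $\sum_kv_k^p\mu_k=\big((1+2^{p-1})/3^{p/2}\big)^T$. Hence
\begin{equation}
\sum_kv_k^2\mu_k=\sum_kv_k^4\mu_k=1,\qquad\sum_kv_k^3\mu_k=\theta^T,\qquad\theta=\frac5{3\sqrt3}<1.\label{eq:mom}
\end{equation}

For the lower bound, choose $k$ with $v_k^4\mu_k\ge1/(T+1)$. Then
\[
\mu_k=\frac{(v_k^3\mu_k)^4}{(v_k^4\mu_k)^3}\le\theta^{4T}(T+1)^3\le n^{-c\delta}.
\]
By \eqref{eq:rec}, passing from $r\in J$ to $\mu_kr$ increases $\psi(r)/r^{1/4}$ by a factor of at most $n^{O(\delta^2)}$. After $O(1/\delta)$ steps we leave $J$ on the left. Thus $\psi(r)\ge n^{-O(\delta)}\psi(1)r^{1/4}$.

Similarly, choose $k$ with $v_k^2\mu_k\ge1/(T+1)$. Then $\mu_k=(v_k^2\mu_k)^3/(v_k^3\mu_k)^2\ge n^{c\delta}$. The same iteration, applied to $\psi(r)/r^{1/2}$, leaves $J$ on the right. It gives $\psi(r)\ge n^{-O(\delta)}\psi(n)(r/n)^{1/2}$.

For the upper bound, start at $r$ and repeatedly follow a maximizing index in \eqref{eq:rec}, as long as the argument lies in $J$. After $j$ steps we have $\psi(r)\le A^jv\,\psi(r')$, where $r'\in[1,n]$ and, by \eqref{eq:mom},
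\[
v^2r'\le r,\qquad v^4r'\le r,\qquad v^3r'\le\theta^{jT}r.
\]
Stop when $r'\notin J$ or $\theta^{jT}\le n^{-4}$. Then $j=O(1/\delta)$, so $A^j=n^{O(\delta)}$. There are three cases.
\begin{itemize}
\item If $r'$ is to the left of $J$, then $v\psi(r')\le n^{O(\delta)}\psi(1)r^{1/4}$.
\item If $r'$ is to the right of $J$, then $v\psi(r')\le n^{O(\delta)}\psi(n)(r/n)^{1/2}$.
\item Otherwise $v\le1/n$, and $v\psi(r')\le\psi(1)$.
\end{itemize}
This proves \eqref{eq:goal2}, and with it the theorem.\qed

\section{Background}
\label{app:back}
We use the following published results.

\paragraph{(B1) Entropy and Shattering \cite{mv}}
A class of real functions \emph{$\tau$-fat-shatters} a set if there are levels $h_i$ such that every pattern of the alternatives $f(i)\le h_i$ and $f(i)\ge h_i+\tau$ occurs on that set. There are absolute constants $c_0,C_0>0$ with the following property. Let $0<t<1$, and suppose that a class bounded by $1$ does not $c_0t$-fat-shatter any set of more than $k$ points. Then, for every probability measure $\mu$, the class has a $t$-net in $L_2(\mu)$ of size at most $(2/t)^{C_0k}$.

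\paragraph{(B2) Rademacher Averages \cite{lt,blm}}
For $\mathcal G\subset\R^m$, let $R(\mathcal G)=\E\sup_{g\in\mathcal G}\frac1m\sum_i\sigma_ig_i$. Applying a $\Lambda$-Lipschitz function in each coordinate multiplies $R$ by at most $\Lambda$. This is the contraction principle. For $\mathcal G_1,\dots,\mathcal G_H\subset[-1,1]^m$, the bounded differences inequality gives
\[
R\Big(\bigcup_j\mathcal G_j\Big)\le\max_jR(\mathcal G_j)+C\sqrt{\log H/m}.
\]

\paragraph{(B3) Random Sums \cite{tj,tropp}}
Let $1<p<\infty$. If $z_1,\dots,z_m$ lie in the unit ball of $\ell_p$ or of the Schatten $p$-norm, then $\E\Norm{\sum_i\sigma_iz_i}_p\le C(p)m^{1/\min(p,2)}$. If they are symmetric $k\times k$ matrices of operator norm at most $1$, then $\E\Norm{\sum_i\sigma_iz_i}_\infty\le C\sqrt{m\log2k}$.

\paragraph{(B4) Dimension Reduction \cite{jl}}
Given $P\ge2$ unit vectors in a Hilbert space, $0<\eta<1$ and $N\ge C\eta^{-2}\log P$, some linear map into $\R^N$ changes all their inner products, including their squared lengths, by at most $\eta$.

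\paragraph{(B5) Regular Ellipsoids \cite[Chapter 7]{pisier89}}
Let $\alpha>1/2$, and let $B$ be the unit ball of an $N$-dimensional normed space. There is an inner product, with unit ball $B_2$, that has the following property for every $s\ge1$. Each of $B$ and its polar $B^\circ$ is covered by at most $\exp(C(\alpha)N/s^{1/\alpha})$ translates of $sB_2$. The ball $B_2$ is covered by that many translates of $sB$, and also by that many translates of $sB^\circ$.

\paragraph{(B6) Matching Vectors \cite{grolmusz,efremenko}}
There are a generator $\omega$ of $\F_{512}^*$, a set $S\subset\mathbb Z_{511}\setminus\{0\}$, and a polynomial $p(y)=\sum_{e=1}^3a_ey^{b_e}$ over $\F_{512}$, such that $p(1)=1$ and $p(\omega^s)=0$ for $s\in S$. Moreover, for every large $h$ there are
\[
m\ge\exp(c\log^2h/\log\log h)
\]
vectors $w_1,\dots,w_m\in\mathbb Z_{511}^h$ with $\inn{w_i,w_i}=0$, and with $\inn{w_i,w_j}\in S$ for $i\ne j$.

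\end{document}
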